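# A Tale of a Narrow Counter: Tangle Learning on Games of Small Pathwidth and Tree-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangle learning solves parity games by collecting strongly connected subgraphs in which one player wins every cycle, and attracting each of them as a whole. Van Dijk's Two Counters game makes it learn $2^{\Omega(\sqrt n)}$ tangles. That game connects every bit to every higher bit and therefore has large treewidth. We ask whether these connections are needed.

They are not, because learned tangles can take their place. We prove a lower bound of $2^{\Omega(\sqrt n)}$ iterations on games of pathwidth at most 22. On games of tree-depth $h\ge 22$, with $n$ sufficiently large in terms of $h$, the worst case is $n^{\Theta(2^h)}$ iterations. These bounds hold for every order of learning, provided that tangles without solved vertices are kept when a dominion is removed, as in the published algorithm. Finally, we let the attractor use strongly connected parts of learned tangles. This variation needs at most $n^2d^h$ iterations for $d$ priorities, and runs in quasi-polynomial time on games of bounded treewidth.

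## 1 Introduction

In a parity game, players *Even* and *Odd* push a token through a finite directed graph whose vertices carry priorities. Even wins if the largest priority that recurs forever is even. Model checking and synthesis tools reduce their problems to these games, so they depend on solvers that are fast in practice.

Recent preprints give polynomial-time algorithms for parity games, but with very large exponents; see Comin [6] and the work cited there. It remains important to understand the attractor-based solvers that perform well in experiments. One of these is tangle learning [7]. It is reported to solve the earlier worst cases for Zielonka's algorithm and for priority promotion in polynomial time [8].

Van Dijk [8] gave a difficult family for tangle learning, the Two Counters game. Since the algorithm remembers its tangles, each bit of the counter needs a different tangle for every state of the higher bits. To this end each of the $N$ bits has edges to all higher bits. The game thus has a clique minor of order $N$, and its $2^N$ steps are only exponential in its treewidth. This suggests that tangle learning might profit from small treewidth without being told about it, much as clause learning profits from small resolution width [1].

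We show that it does not, and we identify the reason. A learned tangle is attracted entirely or not at all, so one end of a tangle can decide the fate of the other end. The tangle then acts as a wire, and any number of such wires can pass through a single vertex. For tangle learning as given in [8], which keeps its tangles when dominions are removed, we prove the following.

- It needs $2^{\Omega(\sqrt n)}$ iterations on a family of games of pathwidth at most 22 (Theorem 1).
- It needs at most $n^{3\cdot 2^h}$ iterations on games of tree-depth $h$ (Theorem 2). For $h\ge22$ and large $n$, the exponent is optimal up to a constant factor (Corollary 1).
- If it may also attract the subtangles of learned tangles, then $n^2d^h$ iterations suffice for $d$ priorities (Theorem 3).

## 2 Preliminaries

A parity game $G$ is a directed graph on a set $V$ of $n$ vertices in which every vertex has a successor. Each vertex has an owner and a priority in $\mathbb N$. We write $d$ for the number of distinct priorities, $\alpha$ for a player and $\bar\alpha$ for the opponent. We identify players with parities. An *$\alpha$-vertex* is a vertex owned by $\alpha$. A cycle is won by the parity of its highest priority.

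Width measures refer to the underlying undirected graph without loops. The *tree-depth* $\mathrm{td}(X)$ of a set of vertices $X$ is $0$ if $X$ is empty, is $1+\min_{x\in X}\mathrm{td}(X-x)$ if $X$ is connected, and is otherwise the maximum over the components of $X$. It does not increase when we pass to subsets.

A *path decomposition* is a sequence of sets, called bags, such that every edge lies in a bag and every vertex occurs in a nonempty interval of bags. The *pathwidth* is the least possible size of the largest bag, minus one. Treewidth is at most pathwidth, pathwidth is less than tree-depth, and a graph of treewidth $k\ge1$ has tree-depth $O(k\log n)$ [5].

## 3 Tangle Learning

**Definition 1** ([7]). An *$\alpha$-tangle* is a nonempty set $T\subseteq V$ with a strategy $\sigma$ that assigns a successor in $T$ to every $\alpha$-vertex of $T$. The graph $G[T,\sigma]$, formed by the edges of $\sigma$ and all edges inside $T$ from $\bar\alpha$-vertices, must be strongly connected and contain a cycle, and $\alpha$ must win all its cycles. The *escapes* of $T$ are the successors outside $T$ of its $\bar\alpha$-vertices. A tangle without escapes is a *dominion*.

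The algorithm maintains a set of *known* tangles, each of which has an escape. It computes a *decomposition* of the game by visiting the priorities $p$ in decreasing order. Let $\alpha$ be the parity of $p$ and let $V_p$ be the set of vertices that are not yet in a region. The *region* $Z_p$ is the least set $Z\subseteq V_p$ that contains the vertices of $V_p$ with priority $p$ and is closed under three rules.

- **R1.** Attract an $\alpha$-vertex of $V_p$ that has a successor in $Z$.
- **R2.** Attract an $\bar\alpha$-vertex of $V_p$ whose successors in $V_p$ all lie in $Z$.
- **R3.** Attract a known $\alpha$-tangle $T\subseteq V_p$ whose escapes in $V_p$ all lie in $Z$.

**Lemma 1.** *Every vertex of $V_p$ has a successor in $V_p$. Every known tangle $T\subseteq V_p$ has an escape in $V_p$.*

*Proof.* By R1 and R2, a vertex outside a region keeps a successor when that region is removed. This gives the first claim by induction. For the second, suppose that all escapes of the $\alpha$-tangle $T$ lie in regions above $p$, and let $Z_q$ be the lowest of these regions. If $q$ has parity $\bar\alpha$, then R1 adds a vertex of $T$ to $Z_q$. Otherwise R3 adds $T$ to $Z_q$. Both contradict $T\subseteq V_p$. ∎

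In particular, $Z_p$ is empty when $V_p$ has no vertex of priority $p$.

We call a tangle *available* if it lies in a region $Z_p$, contains a vertex of priority $p$, and has no escape in $V_p$. The tangles that the algorithm extracts from a decomposition are available, and the lowest region always supplies one [7, Lemmas 4–6].

A *run* starts without known tangles and repeats the following *iteration* until the game is empty.

1. Compute the decomposition and learn a nonempty set of available tangles.
2. If some of them are dominions, extend these with R1–R3 in the whole game and remove the result. Discard the known tangles that lose a vertex and keep the others.

A kept tangle still has an escape, since otherwise R1 or R3 would have removed one of its vertices.

This is Algorithm 3 of [8] with the choice in step 1 left open, so it also covers the alternating and on-the-fly selection rules of [7]. These algorithms learn at most $n$ tangles per iteration. Their running time is therefore polynomial in $n$ and the number of iterations.

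## 4 A Counter with Learned Wires

We first design a game $C(m,N)$, for $m\ge1$ and $N\ge2$, that is difficult when certain tangles are known from the start. Section 5 removes this assumption.

The game has $M=mN$ *cells*, each of which is on or off. Cell $j$ belongs to *digit* $\delta(j)=\lceil j/m\rceil$. The value of a digit is the number of its cells that are on. Each iteration switches on the last cell that is off and resets the later digits. For $m=N=2$ the progression is

$$00|00,\ \ 00|01,\ \ 00|11,\ \ 01|00,\ \ 01|01,\ \ 01|11,\ \ 11|00,\ \ 11|01,\ \ 11|11.$$

Cells communicate through *relays*. A relay has inputs, outputs, and wires from inputs to outputs. Each input has a *source*, which is a cell or an output of another relay. An output is on exactly when it has a wire from an input whose source is off.

- **Relay $k$, for $2\le k\le N$,** passes the earlier digits to digit $k$. It has an input $i$ for every cell $i$ with $\delta(i)<k$. For every such $i$ and every cell $j$ of digit $k$, it has an output $(i,j)$ with one wire, from input $i$. The source of input $i$ is cell $i$ if $\delta(i)=k-1$, and otherwise the output $(i,(k-1)m)$ of relay $k-1$.
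- **Relay $N+1$** makes cells wait. It has an input $i$ with source cell $i$ for every $i$, and an output $(0,j)$ for every cell $j$. There is a wire from $i$ to $(0,j)$ whenever $i>j$.

Thus, for $i\ge1$, output $(i,j)$ is the state of cell $i$ negated $\delta(j)-\delta(i)$ times. Output $(0,j)$ is on exactly when a cell after $j$ is off.

Table 1 defines the game. We choose even priorities

$$p_1>q_2>p_2>\dots>q_N>p_N>q_{N+1}>3.$$

The *source vertex* of an input is $\mathbf c_i$ if its source is cell $i$, and $\mathbf u(o)$ if its source is output $o$.

| Part | Vertex | Owner | Priority | Successors |
|---|---|---|---|---|
| global | $\bot$ | Odd | 0 | all $\mathbf z_j$ |
| | $\mathbf d$ | Odd | 2 | $\bot$ |
| relay $k$ | $\mathbf h_k$ | Odd | $q_k$ | $\bot$ |
| | $\mathbf x_k$ | Odd | 0 | $\mathbf g_k$, $\mathbf a(k,0)$, all $\mathbf a(k,i)$ |
| | $\mathbf g_k$ | Even | 0 | $\mathbf d$, all $\mathbf u(o)$ of relay $k$ |
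| | $\mathbf a(k,0)$ | Even | 0 | $\mathbf h_k$ |
| input $i$ of relay $k$ | $\mathbf a(k,i)$ | Even | 0 | $\mathbf x_k$, $\mathbf h_k$, the source vertex |
| output $o$ of relay $k$ | $\mathbf u(o)$ | Odd | 0 | $\mathbf x_k$, $\mathbf y(o)$ |
| | $\mathbf y(o)$ | Even | 0 | $\mathbf u(o)$, $\mathbf d$ |
| | $\mathbf b(o)$ | Odd | 3 | $\mathbf u(o)$ |
| digit $k$ | $\mathbf e_k$ | Odd | $p_k$ | $\bot$ |
| cell $j$ | $\mathbf c_j$ | Odd | 0 | $\mathbf z_j$, $\mathbf e_{\delta(j)}$, all $\mathbf l(i,j)$ |
| | $\mathbf z_j$ | Even | 0 | $\mathbf c_j$, $\mathbf b(0,j)$ |
| | $\mathbf l(i,j)$, for cells $i$ with $\delta(i)<\delta(j)$ | Even | 0 | $\mathbf z_j$, $\mathbf b(i,j)$ |

*Table 1: The game $C(m,N)$.*

Notice that the wires do not occur in the table. A wire of relay $k$ from $i$ to $o$ is represented by the *wire tangle*

$$\{\mathbf a(k,i),\ \mathbf x_k,\ \mathbf g_k,\ \mathbf u(o),\ \mathbf y(o)\}.$$

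Its escapes are the other vertices $\mathbf a(k,\cdot)$, including $\mathbf a(k,0)$. For a set $L$ of cells in the digits before $\delta(j)$, we also have the *cell tangle*

$$K(j,L)=\{\mathbf c_j,\mathbf z_j\}\cup\{\mathbf l(i,j)\mid i\in L\}.$$

Its escapes are $\mathbf e_{\delta(j)}$ and the other vertices $\mathbf l(\cdot,j)$. All these tangles belong to Even and have a unique strategy.

The known cell tangles determine the states of the cells and outputs, one digit after another. Let $L_j$ be the set of cells $i$ with $\delta(i)<\delta(j)$ for which output $(i,j)$ is off. We define cell $j$ to be *on* if $K(j,L_j)$ is known. The set $L_j$ is an injective function of the states of the cells in earlier digits.

**Lemma 2.** *Suppose that the known tangles are all wire tangles and some cell tangles, and that $j^*$ is the last cell that is off. Then $K(j^*,L_{j^*})$ is the only available tangle.*

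*Proof.* All regions above priority 3 belong to Even. We compute them as if $\bot$ could not be attracted. This is justified because its successor $\mathbf z_{j^*}$ turns out to be in none of them. Each $\mathbf h_k$ and $\mathbf e_k$ then starts its own region, and $\mathbf d$ is not attracted. We show the following by descending through the priorities.

1. The vertices $\mathbf u(o),\mathbf y(o),\mathbf b(o)$ of an output of relay $k$ lie in $Z_{q_k}$ if $o$ is on, and in $V_3$ otherwise.
2. The set $K(j,L_j)$ lies in $Z_{p_{\delta(j)}}$ if cell $j$ is on, in $Z_{q_{N+1}}$ if it is off and $j\ne j^*$, and in $V_3$ if $j=j^*$.

*Relay $k$.* Above $q_k$, the vertex $\mathbf a(k,0)$ is not attracted. Hence neither is $\mathbf x_k$, nor a wire tangle of the relay, nor $\mathbf g_k$, nor a vertex of an output. So an input vertex $\mathbf a(k,i)$ is attracted above $q_k$ exactly when its source vertex is, that is, when its source is on.

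At $q_k$, the vertex $\mathbf h_k$ attracts all remaining $\mathbf a(k,\cdot)$. Rule R3 then attracts the wire tangles of the relay that are contained in $V_{q_k}$. These are the wires whose source is off. So $\mathbf u(o)$, $\mathbf y(o)$ and $\mathbf b(o)$ are attracted if $o$ is on. If $o$ is off, no wire tangle through $\mathbf u(o)$ is contained in $V_{q_k}$. Rule R2 needs $\mathbf y(o)$ to attract $\mathbf u(o)$, and R1 needs $\mathbf u(o)$ or $\mathbf d$ to attract $\mathbf y(o)$. So the three vertices of $o$ remain in $V_3$.

*Cell $j$ of digit $k$.* Above $p_k$, neither $\mathbf e_k$ nor $\mathbf b(0,j)$ is attracted, and hence neither is $\mathbf c_j$, $\mathbf z_j$ or a tangle of this cell. So the vertices of the cell in $V_{p_k}$ are exactly $K(j,L_j)$.

As long as $\mathbf b(0,j)$ is not attracted, R1 and R2 cannot attract the first vertex of this set. A tangle $K(j,L)$ can do so only if $L\subseteq L_j$, because it must lie in the subgame, and $L\supseteq L_j$, because of its escapes. Thus the set is attracted at $p_k$ if the cell is on, and otherwise waits for $\mathbf b(0,j)$. If the cell is off and $j<j^*$, then output $(0,j)$ is on. In that case $\mathbf z_j$, the remaining $\mathbf l(i,j)$ and $\mathbf c_j$ are attracted at $q_{N+1}$, in this order. Output $(0,j^*)$ is off, so $K(j^*,L_{j^*})$ remains in $V_3$.

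*The last three regions.* The region $Z_3$ consists of the vertices $\mathbf b(o)$ with $o$ off. Indeed, their predecessors in $V_3$ are Even-vertices of $K(j^*,L_{j^*})$, which have a successor in that set. The region $Z_2$ consists of $\mathbf d$ and the remaining vertices $\mathbf y(o)$, $\mathbf g_k$, $\mathbf x_k$ and $\mathbf u(o)$. This leaves $Z_0=K(j^*,L_{j^*})\cup\{\bot\}$.

For $p>0$, each vertex of priority $p$ in $Z_p$ has its only successor in a lower region, so $Z_p$ contains no available tangle. A tangle in $Z_0$ contains $\mathbf c_{j^*}$ and not $\bot$. If it has no escape in $V_0$, then it equals $K(j^*,L_{j^*})$. ∎

**Lemma 3.** *Consider a run on $C(m,N)$ that starts with exactly the wire tangles known. Its first $(m+1)^N-1$ iterations find no dominion.*

*Proof.* We show by induction that after $t\le(m+1)^N-1$ iterations only cell tangles have been learned and the digits spell $t$ in base $m+1$. Initially all cells are off.

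Let $t<(m+1)^N-1$. By Lemma 2, the next iteration learns $K(j^*,L_{j^*})$, which has an escape. Let $k=\delta(j^*)$. This is the last digit with a value below $m$. The new tangle switches on cell $j^*$ and changes no other cell of the digits $1,\dots,k$. These digits now form a vector that has not occurred before. So for each cell $j$ of a later digit, the set $L_j$ has not occurred before, and $K(j,L_j)$ is unknown. All later digits are therefore $0$. ∎

## 5 Teaching Tangles

We now extend a game so that the algorithm first learns a prescribed list of tangles. Throughout this section, $G$ is a game with vertex set $V$ in which no cycle consists only of Odd-vertices.

**Definition 2.** A list $T_1,\dots,T_r$ of Even-tangles of $G$ is *teachable* if none is contained in another and each $T_\lambda$ has the following properties.

- It has an escape, and all its vertices have priority 0.
- Each of its Even-vertices has exactly one successor in $T_\lambda$.
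- Each edge that leaves it joins vertices of different players.

The extended game $G^+$ contains a clock that passes through the *states* $s=1,\dots,4r+3$. The states $4\lambda-2$, $4\lambda-1$ and $4\lambda$ form *lesson* $\lambda$, and the states $s\equiv1\pmod 4$ are *breaks*. During lesson $\lambda$, the clock pulls all vertices of $G$ outside a set $U_\lambda$ into high regions. We take $U_\lambda=T_\lambda$ for $\lambda\le r$ and $U_{r+1}=V$.

Fix an even number $B$ above all priorities of $G$. *Height* $i$ means priority $B+i$. New vertices without a stated height have priority 0. We add the following vertices to $G$.

- For $1\le s\le 4r+4$, a *tick* $\tau_s$ of height $3s$. It is owned by the parity of $s$ and has successors $\tau_s$ and $\pi_s$.
- For each player $\alpha$, an $\bar\alpha$-vertex $A_\alpha$ whose successors are the ticks of $\alpha$.
- An Odd-vertex $f$ whose successors are $A_{\mathrm{Even}}$ and all Even-vertices of $G$.
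- *Probes.* A probe of index $s$ is an Odd-vertex of height $3s+2$ with the single successor $A_{\bar\alpha}$, where $\alpha$ is the parity of $s$. The vertex $\pi_s$ is a probe of index $s$, except that for odd $s$ its successor is $f$.
- *Windows.* For odd $s_1\le s_2$, a window $[s_1,s_2]$ is an Odd-vertex whose successors are two private probes, of index $s_1$ and $s_2+1$.
- For each $v\in V$, a *switch* $\mathrm{sw}(v)$ and an edge $v\to\mathrm{sw}(v)$. The switch is an Even-vertex whose successors are private windows.

If $v$ is an Odd-vertex, its switch has a window $[4\lambda-3,4\lambda+1]$ for every $\lambda\le r+1$ with $v\in U_\lambda$. If $v$ is an Even-vertex, we delete from $\{1,\dots,4r+1\}$ the lessons $\lambda$ with $v\in U_\lambda$, and its switch has a window for every maximal interval that remains.

The game is *in state $s$* if exactly the vertices $\tau_1,\dots,\tau_{s-1}$ have been removed.

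**Lemma 4.** *Let $T_1,\dots,T_r$ be teachable and let $G^+$ be in state $s\le4r+3$. Suppose that the known tangles are tangles of $G$ with an escape in $G$, and that they are among $T_1,\dots,T_r$ if $s\le4r+1$. Apart from possibly $\{\tau_s\}$, the available tangles are:*

1. *none, in a break or in a lesson $\lambda\le r$ with $T_\lambda$ known;*
2. *only $T_\lambda$, in a lesson $\lambda\le r$ with $T_\lambda$ unknown;*
3. *those that are available in $G$, in lesson $r+1$.*

*In cases 2 and 3, the tangle $\{\tau_s\}$ is not available if $s$ is odd.*

*Proof.* Call a region, and each vertex in it, *high* if the priority of the region exceeds $B$. A high vertex is *true* if its region belongs to Even and *false* otherwise. We compute the high regions as if Odd could not attract $f$. This is justified because no successor of $f$ turns out to be false.

*The clock.* Because of its loop, a tick always lies in a region of its owner. Hence $A_\gamma$ lies in the lowest region that contains a tick of player $\gamma$. Let $\alpha$ be the parity of $s$. Until $A_{\mathrm{Even}}$ or $A_{\mathrm{Odd}}$ is attracted, $f$ is not attracted either. Up to that point, the probes of index $s'$ start the region of height $3s'+2$, where $\pi_{s'}$ attracts $\tau_{s'}$. So $A_{\bar\alpha}$ is attracted together with $\tau_{s+1}$, at height $3s+5$.

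After that, $\tau_s$ and $A_\alpha$ lie at height $3s+2$ if $\pi_s$ lies there, and at height $3s$ otherwise. In both cases, a window's probe of index $s'$ is attracted to the region of its successor if $s'\le s$, and stays at its own height if $s'>s$.

It follows that all probes, windows and switches are high. A window $[s_1,s_2]$ is true exactly when both its probes are, that is, when $s_1\le s\le s_2$. A switch is true exactly when one of its windows is.

*Tangles in high regions.* An available tangle in a high region contains a probe or tick that lies at its own height. The successor of such a probe is not in the same region. The only such tick can be $\tau_s$, and then $\pi_s$ lies higher. So the tangle is $\{\tau_s\}$. If $s$ is odd and $f$ is not high, then $\pi_s$ attracts $\tau_s$ at height $3s+2$, and $\{\tau_s\}$ is not available.

*Captured vertices.* Call $v\in V$ *captured* if $\mathrm{sw}(v)$ lies in a region of the owner of $v$. A captured vertex lies in a high region of its owner. Indeed, it is attracted with its switch at the latest. Until then the opponent cannot attract it, since the switch is a successor of $v$ and an escape of every tangle of the opponent that contains $v$. By the choice of the windows, all Even-vertices of $G$ are captured in a break, and exactly the vertices outside $U_\lambda$ are captured in lesson $\lambda$.

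*Breaks.* All successors of $f$ are true, so $f$ is true. The vertices that are not high are Odd-vertices of $G$. If there were any, they would contain a cycle by Lemma 1. So every vertex is high.

*Lessons.* Let $U=U_\lambda$. Every vertex of $U$ has a successor in $U$. An edge that leaves $U$ from $v$ ends in a high region of the opponent of $v$, because it leads to $\mathrm{sw}(v)$ or to a captured vertex of that opponent. So R1 and R2 cannot attract the first vertex of $U$ to a high region.

If $\lambda=r+1$, then R3 cannot do so either, since every known tangle has an escape in $U=V$. The vertices that are not high are then $V\cup\{f\}$. As $f$ has no predecessor among them, the remaining regions decompose $V$ exactly as in $G$. This is case 3.

Let $\lambda\le r$, and suppose that the first vertex of $U$ is attracted to a high region as part of a known tangle $T_\mu$. Consider $v\in T_\mu\cap U$.

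- If $v$ is an Even-vertex, then its successor in $T_\mu$ is true, and must therefore be its unique successor in $U$.
- If $v$ is an Odd-vertex, then its successors in $U$ have not yet been attracted, and therefore are not escapes of $T_\mu$.

So $T_\mu\cap U$ is closed under the edges inside $U$. Strong connectivity gives $U\subseteq T_\mu$, and thus $\mu=\lambda$. Conversely, all escapes of $T_\lambda$ are high, so by Lemma 1 some vertex of $U$ is high if $T_\lambda$ is known.

Hence, if $T_\lambda$ is known, then $U$ and $f$ are true and every vertex is high. If it is unknown, then the vertices that are not high are $U\cup\{f\}$; here we use that $U$ contains an Even-vertex. They form the region $Z_0$. An available tangle in $Z_0$ avoids $f$ and is closed under the edges inside $U$, so it is $T_\lambda$.

In none of the cases is a successor of $f$ false. ∎

**Lemma 5.** *Let $T_1,\dots,T_r$ be teachable. Suppose that no run on $G$ that starts with exactly these tangles known finds a dominion in its first $I$ iterations. Then every run on $G^+$ has at least $I$ iterations. The game $G^+$ has $O(|V|+\sum_\lambda|T_\lambda|)$ additional vertices and edges. Its pathwidth and tree-depth exceed those of $G$ by at most 6.*

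*Proof.* The tangle $\{\tau_s\}$ is a dominion. For $s\le4r+2$ it attracts nothing else: its other predecessor can move to $\tau_{s+2}$, and the known tangles have escapes in $G$. Learning it thus leads from state $s$ to state $s+1$.

By Lemma 4, the run does not leave state $4\lambda-1$ before it knows $T_\lambda$, and it reaches state $4r+2$ with exactly $T_1,\dots,T_r$ known. From then on it follows a run on $G$ until that run finds a dominion of $G$. The only other event in this period is the possible removal of $\tau_{4r+2}$. This proves the first claim.

The switch of $v$ has at most $1+|\{\lambda\le r\mid v\in T_\lambda\}|$ windows, which gives the size. Now delete $A_{\mathrm{Even}}$, $A_{\mathrm{Odd}}$ and $f$. What remains are the pairs $\{\tau_s,\pi_s\}$ and the game $G$ with a tree of three levels attached to each vertex. These trees add at most 3 to the tree-depth. They also add at most 3 to the pathwidth: for each probe below $v$ in turn, repeat a bag containing $v$ and add the switch, the window and the probe. The three deleted vertices add at most 3 more to both measures. ∎

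## 6 Analysis

### 6.1 The lower bound

**Theorem 1.** *For all $m\ge1$ and $N\ge2$ there is a game with $O(m^2N^2)$ vertices and edges, pathwidth at most 22 and tree-depth at most $\lceil\log_2N\rceil+21$, on which every run of tangle learning has at least $(m+1)^N-1$ iterations. For $m=1$ this is $2^{\Omega(\sqrt n)}$.*

*Proof.* In $C(m,N)$, the edges between Odd-vertices have the forms $\mathbf b\to\mathbf u\to\mathbf x$, $\mathbf c\to\mathbf e\to\bot$, $\mathbf h\to\bot$ and $\mathbf d\to\bot$. They form no cycle. The wire tangles are distinct sets of five vertices, and Table 1 shows that they have the three properties of Definition 2. There are $O(M^2)$ vertices, edges and wires. By Lemmas 3 and 5, the game $C(m,N)^+$ has the stated size and number of iterations.

For the width, delete $\bot$, $\mathbf d$, $\mathbf x_{N+1}$, $\mathbf g_{N+1}$ and $\mathbf h_{N+1}$ from $C(m,N)$. This isolates $\mathbf a(N+1,0)$. The vertices $\mathbf x_2,\dots,\mathbf x_N$ cut the rest into $N$ blocks. Block $k$ consists of

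- $\mathbf e_k$ and the cells $j$ of digit $k$, each with input $j$ and output $(0,j)$ of relay $N+1$;
- $\mathbf g_k$ and the outputs of relay $k$, if $k>1$;
- $\mathbf h_{k+1}$ and the vertices $\mathbf a(k+1,\cdot)$, if $k<N$.

Its only remaining neighbours are $\mathbf x_k$ and $\mathbf x_{k+1}$, where present.

After deleting $\mathbf e_k$, $\mathbf g_k$ and $\mathbf h_{k+1}$, each component of the block meets at most one cell $j$. After also deleting $\mathbf c_j$ and $\mathbf z_j$, the components have at most five vertices. So each block has tree-depth at most 10 and pathwidth at most 9.

Concatenate path decompositions of the blocks, and add the two neighbours and the five deleted vertices to each bag. This gives pathwidth at most 16. Deleting $\mathbf x_2,\dots,\mathbf x_N$ in the order of a binary search gives tree-depth at most $5+\lceil\log_2N\rceil+10$. Lemma 5 adds 6 to both bounds. ∎

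### 6.2 A matching upper bound

A *phase* is a maximal sequence of iterations on the same game. A run has at most $n$ phases. Fix a phase, and let $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ be the sets of known tangles at the start of its iterations. Consecutive iterations have different decompositions, since otherwise a tangle that was just learned would violate Lemma 1.

We count decompositions by fixing the regions of some vertices. Let $X\subseteq V$, and let $\beta$ assign to every vertex outside $X$ either a priority of the game or $-1$. The *local decomposition* $\rho_t[X,\beta]$ is computed like the decomposition for $\mathcal T_t$, with two changes.

- The region $Z_p$ starts from $\beta^{-1}(p)$ and the vertices of $X\cap V_p$ with priority $p$.
- The rules R1–R3 apply only to vertices in $X$ and tangles contained in $X$.

Vertices with $\beta(v)=-1$ remain in every $V_p$. We view $\rho_t[X,\beta]$ as the extension of $\beta$ that maps each vertex of $X$ to the priority of its region. Let $\kappa(X,\beta)$ be the number of different functions $\rho_t[X,\beta]$ in the phase. For $X=V$ we obtain the actual decompositions.

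**Lemma 6.**

1. *If $t<t'$ and $\rho_t[X,\beta]$ and $\rho_{t'}[X,\beta]$ have the same regions above $p$, then the region $Z_p$ of the first is contained in that of the second. A local decomposition never returns to an earlier value once it has changed.*
2. *If $X\ne\emptyset$ has components $X_1,\dots,X_c$, then $\kappa(X,\beta)\le\sum_i\kappa(X_i,\beta_i)$, where $\beta_i$ extends $\beta$ by $-1$ on $X\setminus X_i$.*
3. *If $x\in X$ lies in the region $Z_q$ of $\rho_t[X,\beta]$, then the regions above $q$ are those of $\rho_t[X-x,\beta+(x\mapsto q')]$, for any $q'\le q$.*

*Proof.* (1) Both regions are computed in the same set $V_p$, and the second computation has at least the rules of the first. If the local decompositions at times $t<t''$ are equal, we apply this to $t<t'<t''$ from the highest priority down. It shows that the one at time $t'$ is the same.

(2) Tangles are connected, so the rules that attract vertices of $X_i$ refer only to $X_i$ and $V\setminus X$. Hence $\rho_t[X,\beta]$ agrees with $\rho_t[X_i,\beta_i]$ on $X_i$, and it changes only when one of these changes. By (1), each $\kappa$ is one more than the number of changes.

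(3) A region above $q$ does not contain $x$, so it is derived without any rule that adds $x$. The other rules are exactly those of the second computation. The claim follows by descending through the priorities. ∎

By (1), the phase has exactly $\kappa(V,\emptyset)$ iterations.

**Theorem 2.** *Every run of tangle learning on a game of tree-depth $h$ has at most $n^{3\cdot2^h}$ iterations.*

*Proof.* Let $F(h)$ be the maximum of $\kappa(X,\beta)$ over all $\beta$ and all $X$ with $\mathrm{td}(X)\le h$. Then $F(0)=1$. Let $X$ be connected with $1\le\mathrm{td}(X)\le h$, and choose $x\in X$ with $\mathrm{td}(X-x)\le h-1$. We specify $\rho=\rho_t[X,\beta]$ in four steps.

1. There are at most $n$ choices for $q=\rho(x)$.
2. There are then at most $F(h-1)$ choices for the regions above $q$, by Lemma 6(3) with $q'=-1$.
3. Given these, the possible regions $Z_q$ form a chain of nonempty sets by Lemma 6(1). There are at most $n$ of them.
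4. The choices so far determine $X'=\{v\in X\mid\rho(v)<q\}$ and the restriction $\beta'$ of $\rho$ to $V\setminus X'$. We claim that $\rho=\rho_t[X',\beta']$. For $p\ge q$, the region $Z_p$ of $\rho$ is prescribed by $\beta'$ and is already closed under the rules. For $p<q$, the two computations are identical. Since $X'\subseteq X-x$, at most $F(h-1)$ choices remain.

So $\kappa(X,\beta)\le n^2F(h-1)^2$ for connected $X$, and Lemma 6(2) gives $F(h)\le n^3F(h-1)^2$. Thus $n^3F(h)\le(n^3F(h-1))^2$, and by induction $n^3F(h)\le n^{3\cdot2^h}$. There are at most $n$ phases. ∎

**Corollary 1.** *There is a constant $c$ with the following property. For $h\ge22$ and $n\ge c\cdot16^h$, the worst-case number of iterations on games with at most $n$ vertices and tree-depth at most $h$ lies between $n^{2^{h-23}}-1$ and $n^{3\cdot2^h}$. This holds for every rule for selecting available tangles.*

*Proof.* Let the games of Theorem 1 have at most $c_0m^2N^2$ vertices. Take $N=2^{h-21}$ and $m=\lfloor\sqrt{n/c_0}/N\rfloor$. If $n\ge c_0^2N^4$, then $m+1>n^{1/4}$, so $m\ge1$ and $(m+1)^N\ge n^{N/4}$. The upper bound is Theorem 2. ∎

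### 6.3 Subtangle learning

The wires work because the attractor cannot use the cycle $\{\mathbf u(o),\mathbf y(o)\}$ without the rest of a wire tangle. We now remove this restriction.

**Definition 3.** A *subtangle* of a tangle $(T,\sigma)$ is a subset of $T$ that induces a strongly connected subgraph of $G[T,\sigma]$ containing a cycle. *Subtangle learning* is tangle learning in which R3 applies to all subtangles of known tangles.

A subtangle is a tangle of the same player. A proper subtangle has an escape inside $T$, because $G[T,\sigma]$ is strongly connected. So subtangle learning computes ordinary decompositions for a larger set of tangles. The correctness argument of [7] and Lemmas 1 and 6 apply unchanged.

The subtangles need not be listed. Let $Z\subseteq V_p$ and let $(T,\sigma)$ be a known $\alpha$-tangle, where $\alpha$ is the parity of $p$. Call $S\subseteq T\cap V_p$ *safe for $Z$* if $\sigma(v)\in S\cup Z$ for its $\alpha$-vertices $v$, and all successors in $V_p$ of its $\bar\alpha$-vertices lie in $S\cup Z$.

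**Lemma 7.** *If $S$ is safe for $Z$, then all of $S$ can be added to $Z$ by applying R1–R3 to vertices and subtangles inside $S$.*

*Proof.* Take a bottom strongly connected component of the subgraph of $G[T,\sigma]$ induced by $S\setminus Z$. If it has no cycle, it is a single vertex to which R1 or R2 applies. Otherwise it is a subtangle whose escapes in $V_p$ lie in $Z$, and R3 applies. Add the component to $Z$ and repeat. ∎

Conversely, a subtangle to which R3 applies is safe. Unions of safe subsets of $T$ are safe, and the largest one is found by repeatedly deleting violating vertices from $T\cap V_p$. We can therefore implement R3 by attracting this largest set. An iteration still takes time polynomial in $n$ and the number of learned tangles.

**Theorem 3.** *Every run of subtangle learning on a game with $d$ priorities and tree-depth $h$ has at most $n^2d^h$ iterations. On games of treewidth $k\ge1$ with $d\ge2$, it has $n^{O(k\log d)}$ iterations.*

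*Proof.* We first show that if $x\in X$ lies in the region $Z_q$ of $\rho_t[X,\beta]$, then

$$\rho_t[X,\beta]=\rho_t[X-x,\ \beta+(x\mapsto q)].\tag{$*$}$$

The regions above $q$ agree by Lemma 6(3). Let $Z'$ be the region of priority $q$ on the right. Then $Z'\subseteq Z_q$, since $Z_q$ contains the starting set of $Z'$ and is closed under its rules.

For the converse, we check that $Z'$ is closed under the rules on the left. As $x\in Z'$, we only need to consider R3 for a subtangle $S\subseteq X\cap V_q$ that contains $x$ and whose escapes in $V_q$ lie in $Z'$. Then $S-x$ is safe for $Z'$ and is contained in $X-x$, so $S\subseteq Z'$ by Lemma 7. Hence $Z'=Z_q$. Below $q$ the two computations are identical, which proves $(*)$.

By $(*)$, we have $\kappa(X,\beta)\le\sum_q\kappa(X-x,\beta+(x\mapsto q))$, where $q$ ranges over at most $d$ priorities. Together with Lemma 6(2), induction on $|X|$ gives $\kappa(X,\beta)\le|X|\cdot d^{\mathrm{td}(X)}$ for nonempty $X$. So each of the at most $n$ phases has at most $nd^h$ iterations. For treewidth $k$ we use $h=O(k\log n)$. ∎

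## 7 Discussion

Games of bounded treewidth have long been solvable in polynomial time by dedicated algorithms, due to Obdržálek [13] and to Fearnley and Schewe [9]. Our results concern a general solver that is not given a decomposition of the graph and does not look for one. The closest precedent is the work of Gazda and Willemse [11]. They showed that Zielonka's algorithm is exponential on some very simple classes, and that SCC decomposition repairs it on these classes. Their solitaire games have bounded pathwidth, as does the core family of Benerecetti, Dell'Erba and Mogavero [4]. According to [8], tangle learning solves the examples of both papers in polynomial time. We know of no earlier superpolynomial lower bound for tangle learning on games of bounded treewidth.

Several ingredients come from earlier work. Giving each bit one tangle per state of the higher bits, and delaying it with a distraction, is the design of Van Dijk [8], who builds on Friedmann [10]. Lemma 6(1) is the lexicographic progress argument familiar from priority promotion [2]. Reusing the part of an old strategy that is still valid also underlies region recovery [3] and justifications [12]. What we add are tangles as wires, the teaching construction, and the counting of local decompositions.

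The directed analogue of tree-depth, the cycle rank, gives tangle learning no polynomial bound. Delete $f$, $\bot$ and $\mathbf x_{N+1}$ from a game of Theorem 1. Every remaining strongly connected component with a cycle is a tick or lies within one cell or one relay. Deleting $\mathbf c_j$ or $\mathbf x_k$ from it leaves only the cycles $\{\mathbf u(o),\mathbf y(o)\}$. These games therefore have cycle rank at most 5.

Two questions remain open. Our clock advances by removing dominions, so the lower bounds do not cover the option, mentioned in [7], of forgetting all tangles after each dominion. We also do not know whether the quasi-polynomial bound of Theorem 3 is tight, or whether subtangle learning runs in polynomial time on games of bounded treewidth.

## References

1. A. Atserias, J. K. Fichte and M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. *Journal of Artificial Intelligence Research* 40, 2011.
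2. M. Benerecetti, D. Dell'Erba and F. Mogavero. Solving parity games via priority promotion. *CAV*, 2016.
3. M. Benerecetti, D. Dell'Erba and F. Mogavero. Improving priority promotion for parity games. *HVC*, 2016.
4. M. Benerecetti, D. Dell'Erba and F. Mogavero. Robust exponential worst cases for divide-et-impera algorithms for parity games. *GandALF*, 2017. arXiv:1709.02099.
5. H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms* 18, 1995.
6. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
7. T. van Dijk. Attracting tangles to solve parity games. *CAV*, 2018. arXiv:1804.01023.
8. T. van Dijk. A parity game tale of two counters. *GandALF*, 2019.
9. J. Fearnley and S. Schewe. Time and parallelizability results for parity games with bounded tree and DAG width. arXiv:1112.0221.
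10. O. Friedmann. A superpolynomial lower bound for strategy iteration based on snare memorization. *Discrete Applied Mathematics* 161, 2013.
11. M. Gazda and T. A. C. Willemse. Zielonka's recursive algorithm: dull, weak and solitaire games and tighter bounds. *GandALF*, 2013. arXiv:1307.4465.
12. R. Lapauw, M. Bruynooghe and M. Denecker. Improving parity game solvers with justifications. *VMCAI*, 2020.
13. J. Obdržálek. Fast mu-calculus model checking when tree-width is bounded. *CAV*, 2003.
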